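# Regret-Free Reinforcement Learning for Temporal Logic Specifications under Sensor Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Regret guarantees for learning controllers against linear temporal logic (LTL) assume that the state is measured exactly. We determine which kinds of measurement noise these guarantees survive. The system is a finite Markov decision process (MDP) with unknown transition probabilities. The controller sees the atomic propositions exactly, and sees each bit of the state through a known memoryless channel. We prove that regret-free learning is possible for all LTL specifications if and only if the likelihood ratio of the channel is unbounded in both directions. For Gaussian noise of any variance, the regret after $K$ episodes is $\sqrt K\,\mathrm{polylog}\,K$. For bit flips of arbitrarily small probability, and for Laplace noise, no algorithm is regret-free for "visit the goal infinitely often", even if it knows the graph of the MDP and the minimum transition probability. Planning divides in the same way. The optimal satisfaction probability is computable under Gaussian noise, while under bit flips it is undecidable whether it is 0 or 1.

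## 1 Introduction

We study how to learn a controller for an unknown stochastic system against an LTL specification when the state is measured with noise. For exact measurements, Majumdar, Salamati and Soudjani (2025) gave a *regret-free* algorithm: the accumulated gap between the optimal satisfaction probability and that of the learned policies grows like $\sqrt K$, up to logarithms. Their method learns the graph of the MDP, reduces the specification to reachability, and plays optimistically within episode deadlines.

Physical sensors are not exact, so it matters whether such a guarantee tolerates noise. Small noise is not obviously harmless, because an infinite run contains infinitely many misreadings. We show that the answer depends on the tails of the noise and not on its magnitude.

A *channel* $W=(W_0,W_1)$ gives the law of the measurement of a bit whose value is 0 or 1. It is *bounded* if $W_1\ge\kappa W_0$ or $W_0\ge\kappa W_1$ for some $\kappa>0$, and *unbounded* otherwise. Gaussian noise and erasures of probability less than one are unbounded. Random bit flips and Laplace noise are bounded. Write $T$ for the unknown transition function and $R(K)$ for the regret.

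**Theorem 1.1.** *For a channel $W$ the following are equivalent. In (ii)–(iv), the state set, actions, labeling and minimum transition probability are arbitrary and known to the learner.*

1. *(i) $W$ is unbounded.*
2. *(ii) For every LTL formula, some learner has $\sup_T\mathbb E R(K)=o(K)$.*
3. *(iii) For $\Diamond\mathsf{Goal}$, some learner has $\sup_T\mathbb E R(K)=o(K)$.*
4. *(iv) For $\Box\Diamond\mathsf{Goal}$, some learner has $\mathbb E R(K)=o(K)$ for each $T$ separately.*

*For Gaussian and erasure channels, the bound in (ii) is $\sqrt K\,\mathrm{polylog}\,K$.*

Under an unbounded channel, a single reading occasionally identifies the state with any desired confidence. We first give an algorithm for reaching a target and certifying arrival by such a reading. Its regret depends only polylogarithmically on the deadline. We then reduce LTL to this problem. End components are replaced by *sustainable sets*, in which the controller can afford to wait for a good reading. The central step is a bound on the required deadline that is uniform over the unknown dynamics.

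Under a bounded channel, the dynamics can exactly cancel the strongest evidence that the sensor can give. This lets us hide an arbitrary probabilistic automaton inside an almost perfectly observed MDP. We use it to construct a value function that is discontinuous everywhere.

## 2 Related Work

The relevant literature falls into four groups.

**Learning LTL Specifications from Exact Measurements:** LTL is not PAC-learnable without side information (Yang et al., 2022; Alur et al., 2022). It is PAC-learnable given a minimum transition probability or a recurrence time (Voloshin et al., 2022; Perez et al., 2024), and it is learnable in the limit without either (Le et al., 2024; Palasamudram et al., 2026). Our notion of regret, and the plan of graph identification followed by reachability, come from Majumdar et al. (2025).

**Planning under Partial Observation:** Approximating reachability values is undecidable for partially observable MDPs (Madani et al., 2003). The closest positive results concern *revealing* models, in which the state is announced with certainty at a positive rate (Belly et al., 2025; Asadi et al., 2025). Erasure noise is of this kind, but a Gaussian reading never gives certainty. Our reduction builds on end components (de Alfaro, 1997) and on the subset construction for safety (Chatterjee et al., 2010). Our lower bound uses a race between two rare events, as in Gimbert and Oualhadj (2010), and the binary-expansion automaton of Rabin (1963).

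**Learning with Informative Sensors:** Finite-horizon problems are learnable when the sensor distinguishes state distributions (Liu et al., 2022; Golowich et al., 2023). We borrow optimistic maximum likelihood from the former, and prove a version of the filter stability theorem of the latter. Their bounds grow at least polynomially with the horizon, which is too fast for our deadlines. Bit-flip sensors satisfy their assumption, so Theorem 1.1 shows that it does not suffice for LTL.

**Hypothesis Testing:** The distinction between bounded and unbounded likelihood ratios also governs finite-memory testing (Hellman and Cover, 1970) and social learning (Smith and Sørensen, 2000). The last step of our lower bound is the known obstruction to testing between two dense sets of parameters (Cover, 1973; Dembo and Peres, 1994).

## 3 Preliminaries

**MDPs:** An MDP is a tuple $(S,A,T,s_{\rm init},L)$ with states $S\subseteq\{0,1\}^B$, finite action set $A$ and labeling $L:S\to2^{AP}$. Only $T$ is unknown. Its nonzero entries are at least a known $p>0$, and their positions form its *graph*. Constants, including those in $O(\cdot)$ and the degree of $\mathrm{polylog}$, may depend on the known data, the formula and the channel, but not on $T$.

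**Sensors:** In state $s$, the controller receives a *reading*. It consists of $L(s)$ and an independent sample of $W_{s(i)}$ for each bit $i$. A *policy* chooses actions, possibly at random, from past readings and actions.

**Linear Temporal Logic:** We use the standard semantics (Baier and Katoen, 2008). Fix a deterministic Rabin automaton for the formula $\varphi$, with state set $Q$. The product MDP has states $X=S\times Q$ and initial state $x_{\rm init}$; put $n=|X|$. Whether a run satisfies $\varphi$ depends only on the set $\mathrm{Inf}\subseteq X$ of states it visits infinitely often. We call such a set *accepting* if it makes $\varphi$ true.

The controller can compute the automaton state from the labels, so we include that state in the reading. Let $\nu$ be the sum of the reading laws of all $x\in X$, and let $e_x$ be their densities with respect to $\nu$.

**Tests:** A *test of level $\varepsilon$ and yield $c$* is a randomized map from one reading to a state or to "no output". In every state, it must output that state with probability exactly $c$, and a wrong state with probability at most $\varepsilon c$.

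**Lemma 3.1.** *If $W$ is unbounded, then $S$ and $X$ have tests of every level $\varepsilon\in(0,1)$ with some yield $c(\varepsilon)>0$. For Gaussian and erasure channels, $\ln(1/c(\varepsilon))=O(1+\ln^2(1/\varepsilon))$.*

Sections 4 and 5 use no other property of the channel. The output matrix of a test of level $1/2$ is diagonally dominant. Hence, with $\gamma=c(1/2)/2$,

$$\Big\|\sum_x z_xe_x\Big\|_{L^1(\nu)}\ge\gamma\|z\|_1\qquad\text{for all }z\in\mathbb R^X.\tag{1}$$

To *listen at level $\varepsilon$* is to test every new reading until a state is output. Whatever actions are played, this first output is wrong with probability at most $\varepsilon$. With probability at least $1-\varepsilon$, it arrives within $\mathrm{wait}(\varepsilon)=\lceil\ln(1/\varepsilon)/c(\varepsilon)\rceil$ steps.

**Regret Analysis:** Let $v(\pi)$ be the probability that the infinite run under $\pi$ satisfies $\varphi$, and let $v^*=\sup_\pi v(\pi)$. The benchmark therefore uses the same sensor as the learner. In episode $k$, the learner picks a policy $\pi_k$ and a finite deadline, and observes one run from $s_{\rm init}$ up to that deadline. The regret is

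$$R(K)=\sum_{k=1}^K\big(v^*-v(\pi_k)\big).$$

## 4 Regret-Free Learning for Certified Reachability

In this section and the next, $W$ is unbounded. Fix a target $G\subseteq X$, a level $\varepsilon$ and a deadline $H$. A *trial* is a policy together with a stopping time at which it starts listening at level $\varepsilon$. It *succeeds* if the first output arrives by time $H$ and lies in $G$. Success is an observable event. Write $\mathrm{Suc}(\pi)$ for its probability and $\mathrm{Suc}^*$ for the optimum.

> **Problem 1 (Certified Reachability).** Choose $N\ge2$ trials online so that $\sum_k(\mathrm{Suc}^*-\mathrm{Suc}(\pi_k))$ is small, even when $H$ is much larger than $N$.

### 4.1 Methodology

**Localizing the model:** Let $m$ be the least integer with $m\ge\ln(NH)$ and

$$H\sqrt n\,(1-\gamma^2/4)^{(m-1)/2}\le N^{-2}.\tag{2}$$

Then $m=O(\ln(NH))$. Appendix A obtains, from a short phase of random play, a finite set $\Theta$ of transition functions with three properties.

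- (Θ1) All members have the graph of $T$ and nonzero entries at least $p$. Corresponding entries of two members differ by a factor of at most $e^{1/m}$.
- (Θ2) Some $P^\circ\in\Theta$ is within $1/(N^2H)$ of $T$ in the $\ell_1$ norm of every row.
- (Θ3) $\ln|\Theta|=O(m)$.

**Predicting from a window:** For $P\in\Theta$ and $t>m$, predict the reading at time $t$ as follows. Put the uniform law on the state at time $t-m$, and run the Bayes filter of $P$ through the subsequent actions and readings. For $t\le m$, start from $x_{\rm init}$ at time 0. Let $k_P(y\mid w)$ be the resulting density, where $w$ is the window of data used. On impossible windows, use one fixed density for all $P$. The *windowed model* of $P$ draws each reading from this prediction.

**Choosing an optimistic trial:** Put $\Lambda=\ln(N|\Theta|)$.

> **Algorithm 1.** For $k=1,\dots,N$:
> 1. Keep those $P\in\Theta$ whose windowed log-likelihood on the previous trials is within $2\Lambda$ of the maximum.
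> 2. Choose a kept model $P_k$ and a trial $\pi_k$ that jointly maximize the success probability in the windowed model.
> 3. Execute $\pi_k$ for $H$ steps.

For each model, the maximum in step 2 is attained by backward induction.

**Theorem 4.1.** *Under (Θ1)–(Θ3), Algorithm 1 satisfies*

$$\mathbb E\sum_{k=1}^N\big(\mathrm{Suc}^*-\mathrm{Suc}(\pi_k)\big)=O\big(m^{|S|^2|A|+1}\sqrt N\big).$$

### 4.2 Proof Sketch for Theorem 4.1

Windowing changes little, because the filter forgets its prior.

**Lemma 4.2.** *Fix a transition function and a policy, and let $x_0$ have any law $b$. Let $\beta$ and $\beta'$ be the laws of $x_m$ given the readings at times $1,\dots,m-1$ and the actions, computed from the prior $b$ and from the uniform prior respectively. Then $\mathbb E\|\beta-\beta'\|_1\le\sqrt n\,(1-\gamma^2/4)^{(m-1)/2}$.*

By (Θ1), the likelihoods of a window under different models agree up to a constant factor. The prediction error of $P$ is therefore comparable to a quadratic form in the monomials of $P$ of degree at most $m$. There are only $\mathrm{polylog}(NH)$ such monomials, and a determinant argument bounds the accumulated error. Full proofs of all statements are in Appendix B.

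## 5 Regret-Free Learning for LTL

> **Problem 2 (General LTL Formulas).** Given an unbounded channel, a formula $\varphi$ and $p$, find a learner with $\sup_T\mathbb ER(K)=o(K)$.

A noisy controller may be unable to stay in an end component, since different states can require different actions. We first identify the sets in which it can stay.

The *pattern* of a reading is $J(y)=\{x:e_x(y)>0\}$. Let $\mathcal J$ be the finite family of patterns of positive $\nu$-measure, and put

$$\mu=\min_{J\in\mathcal J}\int_{\{J(y)=J\}}\min_{x\in J}e_x\,d\nu>0.$$

Write $\mathrm{Post}(Z,a)$ for the set of successors of $Z\subseteq X$ under $a$. For $D\subseteq X$, let $\mathcal W_0$ consist of all subsets of $D$, and let

$$\mathcal W_{t+1}=\{Z\subseteq D:\ \exists a\ \forall J\in\mathcal J,\ \mathrm{Post}(Z,a)\cap J\in\mathcal W_t\}.$$

These families decrease, and they are constant from $t=\ell-1$ on, where $\ell=2^n$. Members of the limit family are *$D$-safe*. A controller that knows its state lies in a $D$-safe set can stay in $D$ forever, by playing the witnessing action and updating the set.

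A pair $(x,a)$ with $x\in D$ is *$D$-neutral* if $\mathrm{Post}(\{x\},a)\cap J$ is $D$-safe for every $J\in\mathcal J$. A nonempty set $D$ is *sustainable* if each of its states has a $D$-neutral action and the transitions of $D$-neutral pairs make $D$ strongly connected. Let $G$ be the union of all accepting sustainable sets. It depends on $T$ only through the graph.

**Lemma 5.1.** *If $x\in D$ and $(x,a)$ is not $D$-neutral, then after $a$ is played in $x$, every policy leaves $D$ within $\ell$ steps with probability at least $(p\mu)^\ell$.*

**Lemma 5.2.** *Under every policy, $\mathrm{Inf}$ is almost surely sustainable.*

**Lemma 5.3.** *Let $D$ be sustainable, $x\in D$ and $\varepsilon\in(0,1)$. Some policy, determined by the graph, the sensor and $p$, achieves $\mathrm{Inf}=D$ from $x$ with probability at least $1-\varepsilon$.*

It remains to choose the deadline. Consider a controller that starts in $x$ and knows it. Let $U_h(x)$ be the largest probability with which it can stop within $h$ steps at a state of $G$ and name that state correctly.

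**Lemma 5.4.** *For each $\varepsilon\in(0,1)$ there is an explicit $H_0(\varepsilon)$, independent of $T$, such that*

$$v^*-\varepsilon\le U_{H_0(\varepsilon)}(x_{\rm init})\le v^*.$$

*If $\ln(1/c(\varepsilon))$ is polylogarithmic in $1/\varepsilon$, then so is $\ln H_0(\varepsilon)$.*

Put $H(\varepsilon)=H_0(\varepsilon)+\mathrm{wait}(\varepsilon)$ and

$$\Phi(N,\varepsilon)=N\varepsilon+\sqrt N\,\big(\ln(NH(\varepsilon))\big)^{|S|^2|A|+3}.$$

> **Algorithm 2.** Use epochs of $N=2,4,8,\dots$ episodes. In each epoch:
> 1. Choose $\varepsilon\in\{1/2,1/3,\dots,1/N\}$ to minimize $\Phi(N,\varepsilon)$, and set $H=H(\varepsilon)$.
> 2. Obtain the graph and $\Theta$ as in Appendix A, and compute $G$.
> 3. Run Algorithm 1 for the rest of the epoch. Extend each trial to an infinite policy: after a success with output $x$, it follows Lemma 5.3 for an accepting sustainable set containing $x$.

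**Theorem 5.5.** *For every unbounded channel and every LTL formula, Algorithm 2 has $\sup_T\mathbb ER(K)=o(K)$. For Gaussian and erasure channels, it has $\sup_T\mathbb ER(K)\le\sqrt K\,\mathrm{polylog}\,K$.*

The exponent $1/2$ cannot be improved, since two-armed bandits are a special case.

**Corollary 5.6.** *Given an MDP with rational probabilities, an LTL formula and Gaussian noise of rational variance, $v^*$ can be computed to any precision.*

## 6 Impossibility under Bounded Noise

Let $W$ be bounded. After exchanging 0 and 1 if necessary, the largest $\kappa$ with $W_1\ge\kappa W_0$ is positive.

Take a probabilistic finite automaton $\mathcal A$ whose alphabet contains the letter $\#$. Let $\mathrm{Acc}(w)$ be its acceptance probability on the word $w$, and let $|w|_\#$ count the occurrences of $\#$. Put

$$\rho(w)=2^{|w|_\#}\mathrm{Acc}(w),\qquad\rho_*=\inf_w\rho(w).$$

The MDP $M(\mathcal A)$ has the states of $\mathcal A$ and four more: `ok`, `idle`, `goal` and `trap`. It starts in `idle`, and only `goal` is labeled $\mathsf{Goal}$. The state `ok` is encoded by the zero vector, and the others by distinct unit vectors. The state `trap` is absorbing. Elsewhere the actions work as follows.

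- **Reset** leads to `ok` or to the initial distribution of $\mathcal A$, with probability $1/2$ each.
- **A letter** moves the states of $\mathcal A$ as in $\mathcal A$. It keeps `ok` in place with probability $\kappa$, or $\kappa/2$ if the letter is $\#$. In all other cases it leads to `idle`.
- **Commit** takes `ok` to `goal`, the accepting states of $\mathcal A$ to `trap`, and the other states to `idle`.

**Lemma 6.1.** *If $\rho_*=0$, then $\Diamond\mathsf{Goal}$ and $\Box\Diamond\mathsf{Goal}$ both have value 1 in $M(\mathcal A)$. If $\rho_*>0$, then the first has value at most $1/(1+\kappa\rho_*)$ and the second has value 0.*

**Lemma 6.2.** *There are automata $\mathcal A_\theta$, for $\theta\in[1/4,3/4]$, with a common graph and with probabilities continuous in $\theta$, such that $\rho_*>0$ if and only if $\theta$ is a dyadic rational.*

**Theorem 6.3.** *For every bounded channel there are two families of MDPs, each with a fixed known graph and a fixed known $p>0$, with the following properties.*

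*(a) On the first family, every learner for $\Diamond\mathsf{Goal}$ has $\sup_T\mathbb ER(K)\ge\kappa K/8$ for all $K$.*

*(b) Every learner for $\Box\Diamond\mathsf{Goal}$ has $\limsup_K\mathbb ER(K)/K\ge1/4$ on some member of the second family.*

*Both claims hold even if an episode may contain finitely many runs and the true states are disclosed after it.*

Theorems 5.5 and 6.3 together prove Theorem 1.1. Since $R(K)\le K$, part (b) also excludes any guarantee that $R(K)=o(K)$ with probability above $3/4$.

**Corollary 6.4.** *For bit flips of any fixed rational probability in $(0,1/2)$, it is undecidable whether $\Box\Diamond\mathsf{Goal}$ has value 0 or value 1 in a given rational MDP.*

## 7 Discussion and Conclusions

Regret-free learning of LTL survives sensor noise exactly when one reading can give arbitrarily strong evidence for either value of a bit. Rare readings are essential: rounding a Gaussian measurement to finitely many values produces a bounded channel.

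These results settle what is possible, and the algorithm is not efficient. For Gaussian noise, the degree of the polylogarithm is exponential in $n$. The hard MDPs are tuned to the channel and contain probabilities of order $\kappa$. We leave open the case in which the atomic propositions are also noisy, and whether the rate $\sqrt K$ is attainable for every unbounded channel.

## A Graph Identification

We may assume that unreachable states of $S$ are absorbing, since this affects no run.

**Lemma A.1.** *From $O(m^2\ln N)$ episodes one can construct, with probability at least $1-1/N$, the graph of $T$ and a set $\Theta$ satisfying (Θ1)–(Θ3).*

*Proof.* Inverting the output matrix of the level-$1/2$ test gives bounded statistics $\psi_s$ of a reading, whose mean in state $s'$ is $\mathbf 1\{s=s'\}$. Play $|S|$ uniformly random actions, ignoring the readings $y_t$. Then

$$\sum_{t<|S|}\psi_s(y_t)\,\mathbf 1\{a_t=a\}\,\psi_{s'}(y_{t+1})$$

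is a bounded, unbiased estimate of the expected number of transitions $(s,a,s')$. This number is zero if $s$ is unreachable or $T(s'\mid s,a)=0$. Otherwise it is at least $(p/|A|)^{|S|}$. For fixed $(s,a)$, it is proportional to $T(s'\mid s,a)$.

By Hoeffding's inequality, $O(m^2\ln N)$ episodes estimate all these numbers to within $(p/|A|)^{|S|}/(20m)$, with the stated probability. Thresholding gives the graph. Normalizing gives an estimate $\hat T$ within a factor $e^{1/(4m)}$ of $T$.

Among the transition functions with this graph and nonzero entries at least $p$, take a net of mesh $p/(8mN^2H)$ in the row-wise $\ell_1$ norm. Its logarithmic size is $O(m)$. Let $\Theta$ consist of its members within a factor $e^{1/(2m)}$ of $\hat T$. This set contains the net point nearest to $T$. ∎

## B Proofs

### B.1 Proof of Lemma 3.1

Let $w_0,w_1$ be densities of $W_0,W_1$, and put $\eta=\varepsilon/(2B)$. The sets $Y_i=\{w_{1-i}<\eta w_i\}$ are disjoint. Each has $W_i(Y_i)>0$, since otherwise $W_{1-i}\ge\eta W_i$.

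Let $c_1=\min_iW_i(Y_i)$. On a sample in $Y_i$, report $i$ with probability $c_1/W_i(Y_i)$. The correct bit is then reported with probability $c_1$, and the wrong bit with probability at most $\eta c_1$.

Output a state when all $B$ bits are reported and they form a member of $S$. The yield is $c_1^B$. A wrong output has probability at most $((1+\eta)^B-1)c_1^B\le\varepsilon c_1^B$. For $X$, append the automaton state.

For erasures, $c_1$ is constant. For $W_i=\mathcal N(i,\varsigma^2)$, we have $Y_1=\{y>1/2+\varsigma^2\ln(1/\eta)\}$, and $Y_0$ is symmetric. The Gaussian tail gives the claimed bound. ∎

### B.2 Proof of Lemma 4.2

We first show that one reading contracts standard deviations. Let the state have law $\alpha$, and let $\phi:X\to\mathbb R$ have mean $\bar\phi$ and variance $V>0$. Let $V_y$ be its variance after the reading $y$. We claim that

$$\mathbb E\sqrt{V_y}\le\sqrt{(1-\gamma^2/4)V}.\tag{3}$$

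Define the probability vector $\tilde\alpha=\alpha(\phi-\bar\phi)^2/V$, and put $\chi=\sum_x\sqrt{\alpha(x)\tilde\alpha(x)}=\mathbb E|\phi-\bar\phi|/\sqrt V$.

Suppose $\chi\ge1/2$. Applying (1) to $z=\alpha(\phi-\bar\phi)$ gives $\mathbb E\big|\mathbb E[\phi\mid y]-\bar\phi\big|\ge\gamma\sqrt V/2$. The law of total variance and Jensen's inequality then give (3).

Suppose $\chi<1/2$. Then $\|\alpha-\tilde\alpha\|_1\ge2-2\chi>1$. By (1), the corresponding reading densities $k,\tilde k$ are at total variation distance at least $\gamma/2$. Hence $\int\sqrt{k\tilde k}\,d\nu\le\sqrt{1-\gamma^2/4}$. Since $V_y\le\mathbb E[(\phi-\bar\phi)^2\mid y]=V\tilde k(y)/k(y)$, inequality (3) follows again.

Now run the process from the uniform prior, and write $\mathbb E'$ for its expectation. Put $\phi_0=nb$, whose variance is at most $n$. Let $\phi_t(x)$ be the conditional mean of $\phi_0(x_0)$ given $x_t=x$ and the observed history.

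The reading at time $t$ does not change the function $\phi_t$, so (3) applies to it. A transition replaces $\phi_t(x_t)$ by its conditional mean given $x_{t+1}$, which cannot increase its variance. Thus the expected standard deviation of $\phi_m$ under $\beta'$ is at most $\sqrt n(1-\gamma^2/4)^{(m-1)/2}$.

Finally, $\bar\phi_m=\sum_x\beta'(x)\phi_m(x)$ is the likelihood ratio of the history under the two priors, and $\beta=\beta'\phi_m/\bar\phi_m$. Therefore

$$\mathbb E\|\beta-\beta'\|_1=\mathbb E'\sum_x\beta'(x)\,|\phi_m(x)-\bar\phi_m|,$$

which is at most that expected standard deviation. ∎

### B.3 Proof of Theorem 4.1

By (Θ2), Lemma 4.2 and (2), under any policy the true law of an episode is within $2N^{-2}$, in total variation, of its law in the windowed model of $P^\circ$. At a cost of $O(1)$ in expected regret, we may assume that this windowed model generates the data and defines $\mathrm{Suc}$.

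**Prediction errors are quadratic forms.** Let

$$h_w^2(P)=\int\Big(\sqrt{k_P(y\mid w)}-\sqrt{k_{P^\circ}(y\mid w)}\Big)^2d\nu(y).$$

This vanishes on impossible windows. On any other window, summing over hidden paths gives $k_P(y\mid w)=F_P(w,y)/F_P(w)$, where $F_P(w)=\int F_P(w,y)\,d\nu(y)$. Both are polynomials in the nonzero entries of $P$, with degree at most $m$ and nonnegative coefficients. By (Θ1), each varies over $\Theta$ by a factor of at most $e$. So, up to absolute constant factors, $h_w^2(P)$ equals the $\chi^2$ divergence of the two predictions, and also equals

$$\int\left(\frac{F_P(w,y)}{F_{P^\circ}(w,y)}-\frac{F_P(w)}{F_{P^\circ}(w)}\right)^2k_{P^\circ}(y\mid w)\,d\nu(y)=\xi(P)^\top\Gamma_w\,\xi(P).\tag{4}$$

Here $\xi(P)\in[0,1]^d$ lists the monomials of degree at most $m$, with $d\le(m+1)^{|S|^2|A|}$, and $\Gamma_w$ is positive semidefinite. Each ratio in (4) has nonnegative coefficients and equals 1 at $P^\circ$. Its coefficients are therefore at most $p^{-m}$, and $\operatorname{tr}\Gamma_w\le dp^{-2m}$.

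**Confidence sets.** Let $\mathcal L(P)$ be the log-likelihood so far, and let $\mathcal H(P)$ be the sum of $h_w^2(P)$ over all steps so far. The process

$$\exp\tfrac12\big(\mathcal L(P)-\mathcal L(P^\circ)+\mathcal H(P)\big)$$

is a supermartingale, because $\int\sqrt{k_Pk_{P^\circ}}\,d\nu=1-h_w^2(P)/2$. By Ville's inequality and a union bound, with probability at least $1-1/N$ we have $\mathcal L(P)-\mathcal L(P^\circ)+\mathcal H(P)\le2\Lambda$ for all $P$ at all times.

Call an episode *good* if these inequalities hold at its start. In a good episode, $P^\circ$ is kept and $\mathcal H(P_k)\le4\Lambda$. The other episodes contribute at most 1 to the expected regret.

**One good episode.** Let $Z_k$ be the smaller of 1 and the sum of $h_w^2(P_k)$ over episode $k$. Write $\mathbb E_k$ for expectation given the start of the episode. Stop the episode just before the step at which this predictable sum would exceed 1.

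Under $P^\circ$, stopping occurs with probability at most $\mathbb E_kZ_k$. By the chain rule and the bound $\mathrm{KL}\le\chi^2$, the stopped laws under $P^\circ$ and $P_k$ have KL divergence $O(\mathbb E_kZ_k)$. By Pinsker's inequality, the two success probabilities of $\pi_k$ differ by $O(\sqrt{\mathbb E_kZ_k})$. By optimism, this also bounds $\mathrm{Suc}^*-\mathrm{Suc}(\pi_k)$.

**Summing over episodes.** We use the determinant argument from linear bandits (Abbasi-Yadkori et al., 2011). Let $\Gamma^k$ be the sum of $\Gamma_w$ over episode $k$, and let $\Sigma_k=I/d+\sum_{j<k}\Gamma^j$. In a good episode, (4) gives $\xi(P_k)^\top\Sigma_k\xi(P_k)=O(\Lambda)$. Hence

$$Z_k\le O(\Lambda)\min\big\{1,\|\Sigma_k^{-1/2}\Gamma^k\Sigma_k^{-1/2}\|\big\}\le O(\Lambda)\ln\frac{\det\Sigma_{k+1}}{\det\Sigma_k}.$$

The logarithms sum to at most $d\ln(1+dNHp^{-2m})=O(dm)$, and $\Lambda=O(m)$. By Cauchy–Schwarz, the expected regret is $O(m\sqrt{dN})$. ∎

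### B.4 Proofs of Lemmas 5.1 and 5.2

We show by induction that if $Z\notin\mathcal W_t$, then every policy satisfies

$$\sum_{x\in Z}\mathbb P_x[\text{some state among }x_0,\dots,x_t\text{ is outside }D]\ge(p\mu)^t.$$

Here the same policy is used from every $x\in Z$, and it receives readings from time 1 on. The claim is immediate if $Z\not\subseteq D$, which covers $t=0$.

Otherwise, condition on the first action $a$. Some $J\in\mathcal J$ has $Z'=\mathrm{Post}(Z,a)\cap J\notin\mathcal W_{t-1}$. Each state of $Z'$ is entered from some state of $Z$ with probability at least $p$. It emits each reading $y$ of pattern $J$ with density at least $\min_{x\in J}e_x(y)$. Apply the induction hypothesis to the continuation policy after $(a,y)$, and integrate over $y$. This gives $p\mu\cdot(p\mu)^{t-1}$.

The same step, with $Z=\{x\}$, a prescribed action $a$ and $t=\ell$, proves Lemma 5.1.

Lemma 5.1 applies conditionally on the entire past, including the true states. Fix $D$ and a pair $(x,a)$ with $x\in D$ that is not $D$-neutral. By the conditional Borel–Cantelli lemma, almost every run that uses this pair infinitely often leaves $D$ infinitely often. So, almost surely on $\{\mathrm{Inf}=D\}$, all pairs used infinitely often are $D$-neutral. These pairs cover $D$ and make it strongly connected, which proves Lemma 5.2. ∎

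### B.5 Proof of Lemma 5.3

If $|D|=1$, repeat a neutral action. Otherwise it suffices to give, for distinct $x,z\in D$, a procedure that starts at $x$, stays in $D$ and stops at $z$ with probability at least $1-\varepsilon$. We can then cycle through the states of $D$, allowing error $\varepsilon2^{-i}$ on the $i$-th leg.

Measure distance to $z$ along transitions of $D$-neutral pairs. Define

$$q_0=1,\qquad\varepsilon_j=\varepsilon pq_j/n,\qquad q_{j+1}=q_j\,p\,c(\varepsilon_j).$$

The procedure moves between *certified* states. It starts at $x$ and stops when $z$ is certified. At a certified state at distance $j+1$, it plays a neutral action that has a successor $x'$ at distance $j$. It then tests the next reading at level $\varepsilon_j$.

- If the output is $x'$, it certifies $x'$.
- Otherwise it stays inside $D$, which neutrality makes possible, and listens at level $\varepsilon_n$. It certifies the first output.

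Consider the process up to the first wrong certification. Until then, the state remains in $D$. From a correctly certified state at distance $j$, the procedure goes straight to $z$, correctly and without waiting, with probability at least $q_j$. So the expected number of correct certifications at distance $j$ is at most $1/q_j$. Likewise, the expected number obtained by listening is at most $1/q_n$. In particular, the procedure almost surely stops or errs.

A test at level $\varepsilon_j$ certifies correctly with probability at least $pc(\varepsilon_j)$, and wrongly with probability at most $\varepsilon_jc(\varepsilon_j)$. The first error therefore occurs at such a test with probability at most $\varepsilon_j/(pq_j)=\varepsilon/n$. It occurs while listening with probability at most $\varepsilon_n/q_n\le\varepsilon/n$. Since $0\le j\le n-2$, the total is at most $\varepsilon$. ∎

### B.6 Proof of Lemma 5.4

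Lemma 5.3 gives $U_h(x_{\rm init})\le v^*$ for every $h$. For the other inequality, define

$$r=\frac{(p\mu)^\ell}{n\ell},\qquad\sigma(g)=\frac{rg\,c(rg/2)}4,\qquad g_0=\varepsilon,\qquad g_{i+1}=\frac{\varepsilon\,\sigma(g_i)^2}{8n}.$$

Put $\delta=g_n$, $j=\ell+\mathrm{wait}(\delta)$ and $H_0(\varepsilon)=j\lceil n/\delta\rceil$. The recursion has only $n$ steps, which proves the claim about $\ln H_0$.

**Step 1: a plateau.** Each $U_h(x)$ is nondecreasing in $h$, and $\sum_xU_h(x)\le n$. So some $h\le H_0$ satisfies $U_{h+j}\le U_h+\delta$ at every state. Put $u=U_h$, and note that $u=1$ on $G$.

Run any policy from $x$. Let an observer start listening at level $\delta$ after a fixed number of steps, at most $\ell$. Let $\tau$ be the time of its output. Then

$$\mathbb E\,u(x_\tau)\le u(x)+3\delta.\tag{5}$$

Indeed, a controller can simulate both the policy and the observer, and then switch to the optimal $h$-step policy for the output state. Except with probability $2\delta$, the output is correct and $\tau\le j$. Hence $\mathbb Eu(x_\tau)-2\delta\le U_{h+j}(x)\le u(x)+\delta$.

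**Step 2: separated classes.** Sort the $n$ values of $u$. Their $n-1$ consecutive gaps miss at least one of the disjoint intervals $(g_{i+1},g_i]$, $0\le i<n$. Call this interval $(g',g]$.

Cut the sorted list at the gaps larger than $g$. This partitions $X$ into *classes*. Values within a class differ by at most $ng'$, and values in different classes differ by more than $g$. Let $\tilde u(x)$ be the largest value in the class of $x$. Write $\sigma=\sigma(g)$, and note that $\delta\le g'$ and $3\delta\le\sigma$.

**Step 3: a non-neutral action risks a loss.** Let $D$ be the class of $x$. Consider a policy from $x$ whose first action is not $D$-neutral. Let the observer start after $\ell$ steps, and put $\Delta=u(x_\tau)-u(x)$. We claim that

$$\mathbb E\max(-\Delta,0)\ge\sigma.\tag{6}$$

By Lemma 5.1, there are $t\in\{1,\dots,\ell\}$ and $z\notin D$ with $\mathbb P[x_t=z]\ge r$.

Suppose $u(z)<u(x)-g$. Apply (5) at time $t$, conditionally on the past. This gives $\mathbb E[\Delta;\,x_t=z]\le3\delta-rg\le-\sigma$, and (6) follows.

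Suppose instead that $u(z)>u(x)+g$. Test the reading at time $t$ at level $\eta=rg/2$, and let $E$ be the event that the output is $z$. Then

$$\alpha:=\mathbb P[E,\ x_t=z]\ge rc(\eta),\qquad\mathbb P[E,\ x_t\ne z]\le\eta c(\eta).$$

Modify the controller of Step 1 so that, on $E$, it switches at once to the optimal $h$-step policy for $z$. Comparing its payoff with $U_{h+j}(x)$ gives

$$\alpha u(z)+\mathbb E[u(x_\tau);E^c]-2\delta\le u(x)+\delta.$$

Consequently

$$\mathbb E[\Delta;E^c]\le3\delta-\alpha g+\eta c(\eta)\le3\delta-2\sigma\le-\sigma,$$

and (6) follows again.

**Step 4: a supermartingale.** Let $f(v)=v+\varepsilon v(1-v)$. On $[0,1]$ we have $0\le f'\le2$ and $f''=-2\varepsilon$. In the situation of Step 3, (5) gives $\mathbb E\Delta\le3\delta$ and (6) gives $\mathbb E\Delta^2\ge\sigma^2$. Therefore

$$\mathbb Ef(\tilde u(x_\tau))-f(\tilde u(x))\le2ng'+6\delta-\varepsilon\sigma^2\le0.$$

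Now take any policy $\pi$ from $x_{\rm init}$, and define times $0=\tau_0<\tau_1<\cdots$ as follows. If the pair used at time $\tau_i$ is neutral for the class of its state, put $\tau_{i+1}=\tau_i+1$. In this case the class does not change. Otherwise, let $\tau_{i+1}$ be the output time of an observer that starts $\ell$ steps later.

These times are almost surely finite, and $f(\tilde u(x_{\tau_i}))$ is a nonnegative supermartingale. By Lemma 5.2, almost every run that satisfies $\varphi$ eventually stays in $G$, where $f(\tilde u)=1$. Fatou's lemma gives

$$v(\pi)\le f(\tilde u(x_{\rm init}))\le u(x_{\rm init})+ng'+\varepsilon/4\le U_{H_0}(x_{\rm init})+\varepsilon.\qquad∎$$

### B.7 Proofs of Theorem 5.5 and Corollary 5.6

Fix an epoch in which identification succeeds, and consider the following trial. It follows the optimal policy for $U_{H_0}$. When that policy names $x\in G$, the trial starts listening and plays to stay in an accepting sustainable set $D\ni x$. This is possible because $\{x\}$ is $D$-safe. By Lemma 5.4,

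$$\mathrm{Suc}^*\ge U_{H_0}(x_{\rm init})-2\varepsilon\ge v^*-3\varepsilon.$$

Conversely, the output of any trial is wrong with probability at most $\varepsilon$. By Lemma 5.3, its infinite extension satisfies $v(\pi_k)\ge\mathrm{Suc}(\pi_k)-2\varepsilon$. Thus

$$v^*-v(\pi_k)\le5\varepsilon+\mathrm{Suc}^*-\mathrm{Suc}(\pi_k).$$

Identification costs $O(m^3)$ episodes, and its failure costs at most 1 in expectation. With Theorem 4.1, the expected regret of the epoch is $O(\Phi(N,\varepsilon))$, uniformly in $T$.

For each fixed $\varepsilon$ we have $\Phi(N,\varepsilon)/N\to\varepsilon$, so the minimized bound is $o(N)$. For Gaussian and erasure channels, take $\varepsilon=1/N$. Lemmas 3.1 and 5.4 then give $\sqrt N\,\mathrm{polylog}\,N$. The regret of each episode is nonnegative, so summing over all epochs up to the one containing episode $K$ proves the theorem.

For Gaussian noise, the pattern of a reading is determined by its label and automaton state. So $G$ is computable, and so are positive lower bounds on $\mu$ and $c(\varepsilon)$. These give a valid $H_0(\varepsilon)$, since the yield of a test can always be lowered. Backward induction expresses $U_{H_0}(x_{\rm init})$ through finitely many maxima and Gaussian integrals of bounded functions that are 1-Lipschitz in the belief. It can therefore be approximated to any precision, and Lemma 5.4 gives the corollary. ∎

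### B.8 Proof of Lemma 6.1

An *attempt* begins with a reset outside `trap`, continues with a word $w$, and ends at the next reset or commit. Condition on the past at its start. Let $\mathbb E_0$ refer to the behavior of the policy when all $|w|+1$ readings of the attempt are drawn from the law of `ok`. Then

$$\mathbb P[\text{the attempt ends in goal}]=\tfrac12\,\mathbb E_0\big[\kappa^{|w|}2^{-|w|_\#};\ \text{commit}\big].$$

The reading law of every state of $\mathcal A$ dominates $\kappa$ times that of `ok`. Summing over the paths of $\mathcal A$ gives

$$\mathbb P[\text{it ends in trap}]\ge\tfrac12\,\mathbb E_0\big[\kappa^{|w|+1}\mathrm{Acc}(w);\ \text{commit}\big]\ge\kappa\rho_*\,\mathbb P[\text{it ends in goal}].$$

Suppose $\rho_*>0$. At most one attempt ends in `trap`, so the expected number of visits to `goal` is at most $1/(\kappa\rho_*)$. Hence $\Box\Diamond\mathsf{Goal}$ has value 0. Summing only over attempts begun before the first visit to `goal` gives $1-\mathbb P[\Diamond\mathsf{Goal}]\ge\kappa\rho_*\,\mathbb P[\Diamond\mathsf{Goal}]$, which is the other bound.

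Suppose $\rho_*=0$, and choose $w$ with $\rho(w)\le\varepsilon$. Since $\kappa$ is maximal, for every $\eta>0$ some set $Y$ has $W_0(Y)>0$ and $W_1(Y)\le(1+\eta)\kappa W_0(Y)$. Reset, play $w$, and commit only if every bit measurement of the attempt lies in $Y$. Otherwise reset again.

Each such attempt ends in `goal` with the same positive probability. The probability that it ends in `trap` is at most $(1+\eta)^{|w|+1}\kappa\rho(w)$ times as large. For small $\eta$, this factor is at most $2\varepsilon$. Repeating the attempt therefore reaches `goal` with probability at least $1-2\varepsilon$. Using $\varepsilon2^{-i}$ for the $i$-th visit gives infinitely many visits with probability at least $1-2\varepsilon$. ∎

### B.9 Proof of Lemma 6.2

The alphabet is $\{0,1,\#\}$. Parse a word as $w_1\#\cdots w_k\#$, ignoring any trailing digits. A block $w_j$ of length $r_j$ names the dyadic interval $[l_j,\,l_j+2^{-r_j}]$, where $l_j=0.w_j$ in binary. Put

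$$d_j=(\theta-l_j)(\theta-l_j-2^{-r_j}).$$

The automaton starts in one of two modes, with probability $1/2$ each.

*Mode 1.* While reading a block, it generates two independent uniform bit strings and compares each with the block lexicographically. This takes finite memory. Let $I$ indicate that the first string is smaller than the block, and let $I'$ indicate that the second is not larger. Their means are $l_j$ and $l_j+2^{-r_j}$. At $\#$, the automaton survives with probability

$$\tfrac12\big(1+(\theta-I)(\theta-I')\big)\in[3/8,\,25/32].$$

On average this is $(1+d_j)/2$. It accepts if it survives every block.

*Mode 2.* It tosses three fair coins per digit, and flags a block if all of them show heads. This has probability $8^{-r_j}$. It survives each $\#$ with probability $1/2$. It accepts if it survives and some block is flagged.

Adding the two modes gives

$$2\rho(w)=\prod_j(1+d_j)+\Big(1-\prod_j(1-8^{-r_j})\Big).$$

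Suppose $2^q\theta$ is an integer. If some $r_j<q$, the second term is at least $8^{-q}$. Otherwise $\theta$ is interior to none of the intervals, so every $d_j\ge0$ and the first term is at least 1. Thus $\rho_*\ge8^{-q}/2$.

Suppose $\theta$ is not dyadic. For infinitely many $r$, its binary digits in positions $r+1$ and $r+2$ differ. For such $r$, the block formed by its first $r$ digits has $d_j\le-\frac3{16}4^{-r}$. Repeating this block $6^r$ times gives

$$2\rho(w)\le\exp\big(-\tfrac3{16}(3/2)^r\big)+(3/4)^r,$$

which tends to 0. ∎

### B.10 Proofs of Theorem 6.3 and Corollary 6.4

Add to $M(\mathcal A)$ a new initial state and an absorbing state labeled $\mathsf{Goal}$, both encoded by new unit vectors. In the initial state, commit is a *gamble*: it leads to the new absorbing state with probability $\lambda$, and to `trap` otherwise. Every other action *enters* $M(\mathcal A)$ at `idle`.

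In both families below, the graph is fixed and the probabilities depend continuously on a parameter $\theta$ in a compact interval. They are therefore bounded below by a common $p>0$.

Fix a learner. Let $f_K(\theta)$ be the expected fraction of the first $K$ episodes in which its policy enters. This function is continuous. Indeed, the full record of $K$ episodes, including the true states, contains finitely many transitions. Its likelihood ratio between $\theta'$ and $\theta$ is a finite product that tends to 1 as $\theta'\to\theta$. Scheffé's lemma then gives continuity in total variation.

**(a)** Let $\mathcal A$ have the single letter $\#$. It survives each letter with probability $\theta\in[1/4,1/2]$, and accepts if it has survived. Then $\rho(\#^k)=(2\theta)^k$. By Lemma 6.1, entering has value 1 for $\theta<1/2$, and at most $1/(1+\kappa)$ for $\theta=1/2$.

Choose $\lambda$ midway between these two values, so that the wrong choice costs at least $\kappa/4$. The expected regret is at least $\kappa Kf_K(1/2)/4$ at $\theta=1/2$. It is at least $\kappa K(1-f_K(\theta))/4$ for $\theta<1/2$. Letting $\theta\uparrow1/2$ shows that the supremum is at least $\kappa K/8$.

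**(b)** Use $\mathcal A_\theta$ from Lemma 6.2, with $\lambda=1/2$. Entering has value 0 for dyadic $\theta$, and value 1 otherwise. So $\mathbb ER(K)/K$ is at least $f_K(\theta)/2$ in the first case, and at least $(1-f_K(\theta))/2$ in the second.

If some dyadic $\theta$ has $f_K(\theta)\ge1/2$ for infinitely many $K$, we are done. Otherwise, each of the open sets

$$O_i=\{\theta:\ f_K(\theta)<1/2\text{ for some }K\ge i\}$$

contains every dyadic point of $[1/4,3/4]$, and is therefore dense. By the Baire category theorem, $\bigcap_iO_i$ contains a non-dyadic $\theta$. For this $\theta$, we have $\mathbb ER(K)\ge K/4$ for infinitely many $K$. This proves the theorem.

For the corollary we use the following result (Paz, 1971; Gimbert and Oualhadj, 2010): it is undecidable whether a probabilistic automaton with rational probabilities accepts some word with probability greater than $1/2$.

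Given such an automaton $\mathcal B$, let $\mathcal A$ run $\mathcal B$ afresh on each $\#$-terminated block, and accept if every block is rejected. Then

$$\rho(w)=\prod_j2\big(1-\mathrm{Acc}_{\mathcal B}(w_j)\big).$$

So $\rho_*=0$ if such a word exists, and $\rho_*\ge1$ otherwise. For flip probability $\eta$, the number $\kappa=\eta/(1-\eta)$ is rational, so $M(\mathcal A)$ is a rational MDP. Lemma 6.1 completes the reduction. ∎
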